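# THE EQUIVALENCE BETWEEN LOW-n-RANK TENSOR RECOVERY AND ITS CONVEX RELAXATION BEYOND HALF RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nuclear norm minimization cannot recover all $n\times n$ matrices of rank at most $r\ge n/2$ from incomplete measurements. The known null space conditions for the sum of nuclear norms of a tensor stop at the same rank. We ask whether the tensor relaxation itself stops there, and show that it does not. We introduce a null space property that is necessary for recovering all $r$-n-rank tensors, and sufficient when its order is doubled. With it we prove that, for $n\times n\times n$ tensors, the largest rank that any incomplete set of measurements allows is $\big(\frac{\sqrt5-1}{2}+o(1)\big)n$. For every order $N\ge3$ and rank proportional to $n$, we determine the exact threshold for uniform recovery from Gaussian measurements. Finally, recovery at rank $r$ forces the usual null space property only up to order about $r^2/n$.

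**Key words:** *low-n-rank tensor recovery; null space property; sum of nuclear norms; strong threshold*

**Mathematics Subject Classification:** *15A69, 60B20, 90C25*

## 1 Introduction

In compressed sensing and low-rank matrix recovery, the success of convex relaxation is decided by the null space of the measurements. Nuclear norm minimization recovers every matrix of rank at most $r$ if and only if each nonzero matrix $Y$ in the null space satisfies $2\|Y\|_r<\|Y\|_*$, where $\|Y\|_r$ is the sum of the $r$ largest singular values [12]; see also [14]. No $n\times n$ matrix satisfies this inequality when $r\ge n/2$. From half rank on, not one measurement can be saved.

For a tensor $\mathcal W$ of order $N$ and side length $n$, observed through a linear map $\mathscr A$, the low-n-rank recovery problem and its standard relaxation [5, 8] are
$$\min_{\mathcal X}\ \big(\operatorname{rank}\mathcal X_{\langle1\rangle},\dots,\operatorname{rank}\mathcal X_{\langle N\rangle}\big)\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W),\tag{LTR}$$
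$$\min_{\mathcal X}\ f(\mathcal X):=\sum_{i=1}^N\|\mathcal X_{\langle i\rangle}\|_*\quad\text{s.t. }\mathscr A(\mathcal X)=\mathscr A(\mathcal W),\tag{LTP}$$
where $\mathcal X_{\langle i\rangle}$ is the mode-$i$ unfolding. For problem (LTP), the number of Gaussian measurements needed is of order $rn^{N-1}$ [11, 18]; related lower bounds appear in [7]. The theory of [1] locates the phase transition for one fixed tensor, but not for all tensors of a given n-rank simultaneously. For that uniform, or *strong*, threshold, the classical results are one-sided even for vectors and matrices [4, 12].

Zhang and Huang [20] proved that the two problems are equivalent for all $r$-n-rank tensors under the null space property of order $r$,
$$\sum_{i=1}^N\big(\|\mathcal Y_{\langle i\rangle}\|_*-2\|\mathcal Y_{\langle i\rangle}\|_r\big)>0\qquad\text{for all }\mathcal Y\in\operatorname{Null}(\mathscr A)\setminus\{0\}.\tag{NSP}$$
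Their $r$-n-good condition requires each summand to be positive. They gave an example of a single tensor recovered without these conditions, and left necessary conditions open.

Like its matrix model, (NSP) forces $r<n/2$ unless $\mathscr A$ is injective. This suggests the following question. *Up to what rank can problems (LTR) and (LTP) be equivalent when at least one measurement is missing?*

For third-order tensors, the answer is the golden section of the side length. If $r/n$ tends to a limit below $(\sqrt5-1)/2=0.618\ldots$, a fixed fraction of the $n^3$ measurements can be saved. If the limit is above this value, none can be saved, however $\mathscr A$ is designed. The first statement follows from a formula for the Gaussian strong threshold, which we prove for all $N\ge3$. For $N\ge4$ and arbitrary maps, we obtain only two-sided bounds on the largest rank ratio; both tend to $1$ as $N$ grows.

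Several tools are borrowed. We use Gordon's inequality as in [3, 12]. That a union over supports can cost nothing asymptotically was observed for long-block sparsity by Stojnic [17]. Our net argument is of the kind used in [13], and the analysis of a spectral edge follows the idea of [16].

Section 2 fixes notation. Section 3 introduces the core null space property, and Section 4 derives upper bounds on the rank from it. Section 5 determines the Gaussian threshold and answers the question above. Section 6 compares the equivalence with the conditions of [20], and Section 7 concludes.

## 2 Preliminaries

Let $\mathbf T=(\mathbb R^n)^{\otimes N}$ with $N\ge2$, and let $1\le r\le n$. A tensor is *$r$-n-rank* if all its unfoldings have rank at most $r$. We write $\Sigma_r$ for the set of such tensors. The columns of the unfoldings are ordered so that $B=B_1\otimes\cdots\otimes B_N$ acts by
$$(B\mathcal X)_{\langle i\rangle}=B_i\,\mathcal X_{\langle i\rangle}\Big(\bigotimes_{j\ne i}B_j\Big)^T.$$
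Singular values $\sigma_j$ are in nonincreasing order, and $\|\cdot\|$ denotes the spectral norm of a matrix.

All projectors are orthogonal, and $P^\perp=I-P$. Given projectors $P_1,\dots,P_N$ and $S\subseteq\{1,\dots,N\}$, let $\mathcal Y_S$ be obtained from $\mathcal Y$ by applying $P_i^\perp$ in the modes $i\in S$ and $P_i$ in the other modes. Then $\mathcal Y=\sum_S\mathcal Y_S$ is an orthogonal decomposition. We call $\mathcal Y_\emptyset$ the *core*.

**Definition 2.1.** A linear map $\mathscr A:\mathbf T\to\mathbb R^M$ is *$r$-exact* if every $\mathcal W\in\Sigma_r$ is the unique minimizer of problem (LTP). We denote by $r_N(n)$ the largest $r$ for which some non-injective map is $r$-exact, with $r_N(n)=0$ if there is none.

An $r$-exact map is injective on $\Sigma_r$, so every $\mathcal W\in\Sigma_r$ is also recovered by problem (LTR). Thus $r$-exactness is the equivalence of [20], required for all $r$-n-rank tensors.

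For matrices $U,V$ with $r$ orthonormal columns, put
$$D_{U,V}(Y)=\langle UV^T,Y\rangle+\|(I-UU^T)Y(I-VV^T)\|_* .$$
This is the directional derivative of the nuclear norm at $U\Lambda V^T$, for any positive diagonal $\Lambda$ [19]. The next lemma collects standard facts.

**Lemma 2.2.**

*(i) $D_{U,V}(Y)\ge\|Y\|_*-2\|Y\|_r$.*

*(ii) If $K,K'$ have $n$ rows and $\Delta=KK^T-K'K'^T$, then*
$$\sum_j|\sigma_j(K)-\sigma_j(K')|\le\sqrt{n\|\Delta\|_*}\le n^{3/4}\|\Delta\|_F^{1/2}.$$

*(iii) If the matrices $Z_l$ have mutually orthogonal row spaces and $\sum_l\omega_l^2=1$, then $\|\sum_lZ_l\|_*\ge\sum_l\omega_l\|Z_l\|_*$.*

*Proof.* Mirsky's inequality [10] states that $\sum_j|\sigma_j(X)-\sigma_j(X')|\le\|X-X'\|_*$. As in [12], it gives $\|UV^T+tY\|_*\ge r+t(\|Y\|_*-2\|Y\|_r)$ for $t>0$, which proves (i).

For (ii), apply Mirsky's inequality to the two Gram matrices, and use $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ and the Cauchy–Schwarz inequality.

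For (iii), let $E_l$ be the partial isometry in the polar decomposition of $Z_l$, and let $E=\sum_l\omega_lE_l$. Then $EE^T=\sum_l\omega_l^2E_lE_l^T\preceq I$ and $\langle E,\sum_l Z_l\rangle=\sum_l\omega_l\|Z_l\|_*$. □

Every $\mathcal W\in\Sigma_r$ has a *frame*, by which we mean matrices $U_i,V_i$ with $r$ orthonormal columns such that:

- $\mathcal W_{\langle i\rangle}=U_i\Lambda_iV_i^T$ with $\Lambda_i$ diagonal and nonnegative;
- with $P_j=U_jU_j^T$, the columns of $V_i$ lie in the range of $\bigotimes_{j\ne i}P_j$.

To obtain one, first complete the left singular vectors of each unfolding to $r$ orthonormal vectors. Then complete the right singular vectors inside the stated range, which has dimension $r^{N-1}\ge r$.

If $\|K\|\le1$, $U_i^TK=0$ and $KV_i=0$, then $U_iV_i^T+K$ is a subgradient of the nuclear norm at $\mathcal W_{\langle i\rangle}$. Hence
$$f(\mathcal W+\mathcal Y)-f(\mathcal W)\ge\sum_{i=1}^ND_{U_i,V_i}(\mathcal Y_{\langle i\rangle}).\tag{2.1}$$
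The second property of a frame gives
$$\langle U_iV_i^T,\mathcal Y_{\langle i\rangle}\rangle=\langle U_iV_i^T,(\mathcal Y_\emptyset)_{\langle i\rangle}\rangle.\tag{2.2}$$

## 3 Core Null Space Property

In the matrix case, equality in Lemma 2.2(i) is reached by taking $U,V$ from the singular value decomposition of $-Y$. For tensors this choice is usually unavailable, because by (2.2) the linear term sees only the core. This leads to the following condition.

**Definition 3.1.** The map $\mathscr A$ has the *core null space property of order $r$* if
$$f(\mathcal Y_\emptyset)\le\sum_{i=1}^N\|P_i^\perp\mathcal Y_{\langle i\rangle}\|_*\tag{3.1}$$
for all $\mathcal Y\in\operatorname{Null}(\mathscr A)\setminus\{0\}$ and all projectors $P_1,\dots,P_N$ of rank at most $r$. The property is *strict* if the inequality is always strict.

For $N=2$, the strict property is the matrix null space property.

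**Theorem 3.2.** *An $r$-exact map has the core null space property of order $r$. Conversely, a map with the strict core null space property of order $2r$ is $r$-exact.*

*Proof.* Let $\mathscr A$ be $r$-exact and $\mathcal Y\in\operatorname{Null}(\mathscr A)$. Enlarging the projectors cannot decrease the left side of (3.1) or increase the right side. So we may assume that every $P_i$ has rank $r$.

Take $\mathcal W$ in the range of $P_1\otimes\cdots\otimes P_N$ with all unfoldings of rank exactly $r$. Such tensors are dense in this range: the others form an algebraic subset that omits a diagonal tensor. A frame of $\mathcal W$ satisfies $U_iU_i^T=P_i$. Since $\mathcal W$ is a minimizer, the derivative of $f$ at $\mathcal W$ along $-\mathcal Y$ is nonnegative. By (2.2),
$$\sum_i\|P_i^\perp\mathcal Y_{\langle i\rangle}\|_*\ge\sum_i\langle U_iV_i^T,(\mathcal Y_\emptyset)_{\langle i\rangle}\rangle\ge f(\mathcal W)-f(\mathcal W-\mathcal Y_\emptyset).$$
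Letting $\mathcal W\to\mathcal Y_\emptyset$ proves (3.1).

For the converse, take $\mathcal W\in\Sigma_r$ with a frame, and a nonzero $\mathcal Y\in\operatorname{Null}(\mathscr A)$. Let $P_i'$ project onto the span of the columns of $U_i$ and $\mathcal Y_{\langle i\rangle}V_i$, so that its rank is at most $2r$. Put $P'=\bigotimes_iP_i'$. Then
$$P_i'^\perp\mathcal Y_{\langle i\rangle}=P_i'^\perp(I-U_iU_i^T)\mathcal Y_{\langle i\rangle}(I-V_iV_i^T),$$
and (2.2) gives $\langle U_iV_i^T,\mathcal Y_{\langle i\rangle}\rangle\ge-\|(P'\mathcal Y)_{\langle i\rangle}\|_*$. Thus the right side of (2.1) is at least $\sum_i\|P_i'^\perp\mathcal Y_{\langle i\rangle}\|_*-f(P'\mathcal Y)$, which is positive. □

## 4 Upper Bounds on the Recoverable n-Rank

For matrices, the null space property gives $r_2(n)=\lceil n/2\rceil-1$. For tensors, we test (3.1) with random projectors. The simplest choice gives a bound for every order.

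**Theorem 4.1.** *If a non-injective map is $r$-exact and $x=r/n$, then $x^N+x\le1$.*

*Proof.* Take a nonzero $\mathcal Y$ in the null space. Independently for each $i$, let $P_i$ project onto a uniformly random set of $r$ vectors from a left singular basis of $\mathcal Y_{\langle i\rangle}$. The right side of (3.1) has mean $(1-x)f(\mathcal Y)$. Since $\mathbb E\mathcal Y_\emptyset=x^N\mathcal Y$, Jensen's inequality shows that the left side has mean at least $x^Nf(\mathcal Y)$. □

For $N=3$ we shall improve $x^3$ to $x^2$. The idea is to keep the leading singular directions of each mode and to project the remaining ones at random. On the columns of an unfolding that are projected in both other modes, the Gram matrix concentrates, and the two projections together cost only one factor $x$.

**Lemma 4.2.** *Let $b\ge2$, let $R$ be a uniformly random projector of rank $\ell$ in $\mathbb R^b$, and put $x=\ell/b$. Then $\mathbb ER=xI$, and $\mathbb E\langle R-xI,B\rangle^2\le\|B\|_F^2/b$ for every matrix $B$.*

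*Proof.* The traceless symmetric matrices form an irreducible representation of $O(b)$ of dimension $(b-1)(b+2)/2$. The matrix $R-xI$ lies in this space and has an invariant law. So its mean is zero and its covariance there is scalar. The scalar is
$$\frac{2\|R-xI\|_F^2}{(b-1)(b+2)}=\frac{2bx(1-x)}{(b-1)(b+2)}\le\frac1b.\qquad\square$$

**Theorem 4.3.** *Let $\varphi=(\sqrt5-1)/2$. For every $n$,*
$$r_3(n)\le\varphi n+7n^{7/8}.$$

*Proof.* Let $\mathscr A$ be $r$-exact, and take $\mathcal Y\in\operatorname{Null}(\mathscr A)$ with $f(\mathcal Y)=1$. Put $b=\lceil n^{7/8}\rceil$. We may assume $r\ge2b$, since otherwise the bound is immediate. Set
$$\ell=\lfloor b(r-2b)/n\rfloor,\qquad x=\ell/b.$$

**Step 1: Construct the projectors.** Choose $h$ with $b\le h<2b$ such that $b$ divides $n-h$. Let $\Pi_i$ project onto the first $h$ left singular vectors of $\mathcal Y_{\langle i\rangle}$. Divide the remaining ones into consecutive blocks of size $b$.

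In the span of each block take a uniformly random projector of rank $\ell$, independently over blocks and modes. Let $R_i$ be the sum of these projectors in mode $i$, and put $P_i=\Pi_i+R_i$. Then $\operatorname{rank}P_i\le2b+xn\le r$. By Lemma 4.2 and independence, $\widetilde R_i=R_i-x\Pi_i^\perp$ satisfies
$$\mathbb E\widetilde R_i=0,\qquad\mathbb E\langle\widetilde R_i,B\rangle^2\le\|B\|_F^2/b.\tag{4.1}$$

**Step 2: Bound the right side of (3.1).** Each block contributes a matrix of rank at most $b-\ell$ to $P_i^\perp\mathcal Y_{\langle i\rangle}$. Its spectral norm is at most the largest singular value in the block. As in [2], this is at most the average of the $b$ singular values preceding the block. Summing over blocks and modes gives
$$\sum_i\|P_i^\perp\mathcal Y_{\langle i\rangle}\|_*\le1-x.\tag{4.2}$$

**Step 3: Bound the core.** Let $F=\mathcal Y_{\langle1\rangle}$, and define the two mutually orthogonal projectors
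$$Q=\Pi_2\otimes\Pi_3+\Pi_2\otimes R_3+R_2\otimes\Pi_3,\qquad C=\Pi_2^\perp\otimes\Pi_3^\perp .$$
We compare $P_2\otimes P_3=Q+R_2\otimes R_3$ with $Q'=Q+xC$. Since
$$\mathbb EQ'=\Pi_2\otimes\Pi_3+x(I-\Pi_2\otimes\Pi_3)\succeq xI,$$
Jensen's inequality gives
$$\mathbb E\|FQ'\|_*\ge x\|F\|_*.\tag{4.3}$$
The Gram matrices of $F(P_2\otimes P_3)$ and $FQ'$ differ by
$$F(R_2\otimes R_3-x^2C)F^T=\Delta_1+x\Delta_2,$$
where $\Delta_1=F(\widetilde R_2\otimes R_3)F^T$ and $\Delta_2=F(\Pi_2^\perp\otimes\widetilde R_3)F^T$.

Let $Y_j\in\mathbb R^{n\times n}$ be the slice of $\mathcal Y$ with first index $j$, and put $\Gamma=\sum_jY_j^TY_j=\mathcal Y_{\langle3\rangle}\mathcal Y_{\langle3\rangle}^T$. Then $(\Delta_1)_{jl}=\langle\widetilde R_2,Y_jR_3Y_l^T\rangle$. Conditionally on $R_3$, (4.1) yields
$$\mathbb E\|\Delta_1\|_F^2\le\frac1b\sum_{j,l}\|Y_jR_3Y_l^T\|_F^2=\frac1b\|R_3\Gamma R_3\|_F^2\le\frac1b\sum_{j>h}\sigma_j(\mathcal Y_{\langle3\rangle})^4\le b^{-4}.$$
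The last inequality holds because these singular values sum to at most $1$, and each is at most $1/b$. Exchanging modes 2 and 3 gives $\mathbb E\|\Delta_2\|_F^2\le b^{-4}$ in the same way.

Hence $\mathbb E\|\Delta_1+x\Delta_2\|_F\le2b^{-2}$. By Lemma 2.2(ii) and (4.3),
$$\mathbb E\|F(P_2\otimes P_3)\|_*\ge x\|F\|_*-\sqrt2\,n^{3/4}/b.$$
The projector $P_1$ is independent of $P_2,P_3$ and satisfies $\mathbb EP_1\succeq xI$. Another use of Jensen's inequality gives
$$\mathbb E\|(\mathcal Y_\emptyset)_{\langle1\rangle}\|_*\ge x^2\|\mathcal Y_{\langle1\rangle}\|_*-\sqrt2\,n^{-1/8}.$$
The same holds in modes 2 and 3, so $\mathbb Ef(\mathcal Y_\emptyset)\ge x^2-3\sqrt2\,n^{-1/8}$.

**Step 4: Conclude.** Theorem 3.2 and (4.2) give $x^2+x-1\le3\sqrt2\,n^{-1/8}$. Since $x^2+x-1\ge\sqrt5(x-\varphi)$, we obtain $x\le\varphi+2n^{-1/8}$. Finally,
$$r\le xn+2b+n/b\le\varphi n+7n^{7/8}.\qquad\square$$

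## 5 The Exact Threshold for Gaussian Measurements

Fix $N\ge3$ and $x\in(0,1)$. Put
$$a=\frac{Nx}{1-x},\qquad q_S=x^{N-|S|}(1-x)^{|S|},\qquad\pi_k=\binom Nkx^{N-k}(1-x)^k,$$
and define
$$\psi_a(\mu)=\frac{\pi_0}{1-a\mu}+\sum_{k=1}^N\frac{\pi_k}{1+k\mu},\qquad\delta_N(x)=\min_{0\le\mu<1/a}\psi_a(\mu).\tag{5.1}$$
The function $\psi_a$ is convex, with $\psi_a(0)=1$ and $\psi_a'(0)=ax^N-N(1-x)$. Therefore $\delta_N(x)<1$ if and only if $x<\rho_N$, where $\rho_N\in(0,1)$ solves
$$\rho^{(N+1)/2}+\rho=1.\tag{5.2}$$
In particular, $\rho_3=\varphi$.

We shall show that $\delta_N(x)$ is the strong threshold. We use two published results and one concentration lemma.

**Lemma 5.1** (Gordon [6]; see [3]). *Let $\Omega$ be a subset of the unit sphere of $\mathbb R^d$, and let $w(\Omega)=\mathbb E\sup_{y\in\Omega}\langle g,y\rangle$, with $g$ standard Gaussian. A standard Gaussian $M\times d$ matrix $A$ satisfies*
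$$\inf_{y\in\Omega}\|Ay\|_2\ge\sqrt{M-1}-w(\Omega)-s$$
*with probability at least $1-e^{-s^2/2}$, for each $s>0$.*

**Lemma 5.2** (Marchenko and Pastur [9]; see [15]). *Let $H$ be deterministic symmetric $d\times d$ matrices of bounded norm whose spectral distributions converge to $\tau$. Let $A$ be $M\times d$ with independent $N(0,1/d)$ entries, where $M/d\to\delta>0$, and fix $t>0$. Then the spectral distribution of $H+tA^TA$ converges in probability to a deterministic probability measure $\varrho$. Its transform $m(z)=\int(s-z)^{-1}d\varrho(s)$ satisfies, for $\operatorname{Im}z>0$,*
$$m(z)=\int\frac{d\tau(s)}{s+u(z)},\qquad u(z)=-z+\frac{\delta t}{1+tm(z)}.$$

**Lemma 5.3.** *Let $N\ge3$, and let $\mathcal G\in\mathbf T$ have independent centered Gaussian entries of variance $n^{-N}$. With probability tending to one, the following holds for all projectors $B_1,\dots,B_N$ and all $i$. With $B=\bigotimes_jB_j$ and $\beta=\prod_{j\ne i}(\operatorname{rank}B_j/n)$,*
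$$\Big|\|B\mathcal G\|_F^2-\prod_j\frac{\operatorname{rank}B_j}n\Big|\le C_Nn^{-1/2},\qquad\sum_{l\le\operatorname{rank}B_i}\Big|\sigma_l\big((B\mathcal G)_{\langle i\rangle}\big)-\sqrt{\beta/n}\Big|\le C_Nn^{1/4}.$$

*Proof.* For symmetric matrices $B_j$ with $\|B_j\|\le1$, consider the multilinear form
$$\Phi(B_1,\dots,B_N)=\langle\mathcal G,B\mathcal G\rangle-\prod_j(\operatorname{tr}B_j/n).$$
For fixed arguments it has the law of $n^{-N}\sum_l\lambda_l(\xi_l^2-1)$, with $|\lambda_l|\le1$ and independent standard Gaussian $\xi_l$. Hence $\mathbb P(|\Phi|>s)\le2\exp(-n^Ns^2/8)$ for $0<s\le1$.

The spectral unit ball of the symmetric matrices has a $1/(2N)$-net of size at most $(4N+1)^{n^2}$. By multilinearity, $\sup|\Phi|$ is at most twice its maximum over the product of $N$ such nets. Since $N\ge3$, a union bound gives $\sup|\Phi|\le C_Nn^{-1/2}$ with probability tending to one. This proves the first estimate.

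Now let the $B_j$ be projectors, and put $K=(B\mathcal G)_{\langle i\rangle}$. Replacing the $i$-th argument of $\Phi$ by $B_iEB_i$, for all symmetric $E$ with $\|E\|\le1$, shows that
$$\|KK^T-(\beta/n)B_i\|_*\le C_Nn^{-1/2}.$$
Lemma 2.2(ii) gives the second estimate. □

**Theorem 5.4.** *Fix $N\ge3$, and let $n\to\infty$ with $r/n\to x\in(0,1)$ and $M/n^N\to\delta\in(0,1)$. Let $\mathscr A:\mathbf T\to\mathbb R^M$ have independent standard Gaussian entries.*

*(i) If $\delta>\delta_N(x)$, then $\mathscr A$ is $r$-exact with probability tending to one.*

*(ii) If $\delta<\delta_N(x)$, then with probability tending to one $\mathscr A$ violates the core null space property of order $r$, and so is not $r$-exact.*

*Proof of (i).* The map is $r$-exact if its null space meets the cone
$$\mathcal C=\{\mathcal Y:\ f(\mathcal W+\mathcal Y)\le f(\mathcal W)\text{ for some }\mathcal W\in\Sigma_r\}$$
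only at $0$. We bound the distance from $\mathcal G$ to $\mathcal C$ from below.

**Step 1: Choose weights.** As $\delta_N(x)<1$, the minimizer $\mu$ in (5.1) is an interior point. Put $\theta_0=1/(1-a\mu)$, and $\theta_k=1/(1+k\mu)$ for $k\ge1$. The equation $\psi_a'(\mu)=0$ reads
$$\nu^2:=\frac1N\sum_{k\ge1}k\pi_k\theta_k^2=\frac x{1-x}\,\pi_0\theta_0^2 .\tag{5.3}$$
Equivalently, $\sum_{k\ge0}\pi_k\theta_k(1-\theta_k)=0$. It follows that
$$\sum_Sq_S(1-\theta_{|S|})^2=\sum_Sq_S(1-\theta_{|S|})=1-\delta_N(x).\tag{5.4}$$
For $S\ne\emptyset$, let $\omega_S=\theta_{|S|}\sqrt{q_S}/\nu$. By symmetry and (5.3), $\sum_{S\ni i}\omega_S^2=1$ for each $i$.

**Step 2: Separate the blocks.** Take $\mathcal Y\in\mathcal C$, a corresponding $\mathcal W$, and a frame of $\mathcal W$. Decompose all tensors using $P_i=U_iU_i^T$, and define
$$L_i(\mathcal X)=\langle U_iV_i^T,(\mathcal X_\emptyset)_{\langle i\rangle}\rangle+\omega_{\{i\}}\big\|(\mathcal X_{\{i\}})_{\langle i\rangle}(I-V_iV_i^T)\big\|_*+\sum_{S\ni i,\ |S|\ge2}\omega_S\|(\mathcal X_S)_{\langle i\rangle}\|_* .$$
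The matrices inside the nuclear norms have mutually orthogonal row spaces. Their sum is $P_i^\perp\mathcal X_{\langle i\rangle}(I-V_iV_i^T)$. By Lemma 2.2(iii), (2.1) and (2.2),
$$\sum_iL_i(\mathcal Y)\le\sum_iD_{U_i,V_i}(\mathcal Y_{\langle i\rangle})\le0.\tag{5.5}$$
Write $d_S=\|\mathcal Y_S-\mathcal G_S\|_F$. Since $P_i^\perp$ has rank $n-r$,
$$L_i(\mathcal G)-L_i(\mathcal Y)\le\sqrt r\,d_\emptyset+\sqrt{n-r}\sum_{S\ni i}\omega_Sd_S.\tag{5.6}$$

**Step 3: Evaluate at $\mathcal G$.** We work on the event of Lemma 5.3, so all error terms are uniform over frames. For $i\in S$, that lemma gives
$$\|(\mathcal G_S)_{\langle i\rangle}\|_*=\sqrt n\big(\sqrt{(1-x)q_S}+o(1)\big).$$
Applied with $B_i=I$ to $F=(\mathcal G_\emptyset+\mathcal G_{\{i\}})_{\langle i\rangle}$, it gives
$$\|F\|_*-2\|F\|_r=\sqrt n\big((1-2x)x^{(N-1)/2}+o(1)\big)=\sqrt n\Big(\sqrt{(1-x)q_{\{i\}}}-\sqrt{xq_\emptyset}+o(1)\Big).$$
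Because $\omega_{\{i\}}\le1$, the first two terms of $L_i(\mathcal G)$ sum to at least
$$D_{U_i,V_i}(F)-(1-\omega_{\{i\}})\|(\mathcal G_{\{i\}})_{\langle i\rangle}\|_* .$$
Lemma 2.2(i), applied to $F$, now yields
$$L_i(\mathcal G)\ge\sqrt n\Big(\sqrt{1-x}\sum_{S\ni i}\omega_S\sqrt{q_S}-\sqrt{xq_\emptyset}-o(1)\Big).\tag{5.7}$$

**Step 4: Bound the Gaussian width.** We claim that
$$\|\mathcal Y-\mathcal G\|_F\ge\sqrt{1-\delta_N(x)}-o(1)\quad\text{uniformly for }\mathcal Y\in\mathcal C.\tag{5.8}$$
We may assume that all $d_S\le1$. Summing (5.6) and (5.7) over $i$ and using (5.5), we obtain
$$\sqrt{1-x}\sum_{S\ne\emptyset}|S|\,\omega_S(\sqrt{q_S}-d_S)-N\sqrt x(\sqrt{q_\emptyset}+d_\emptyset)\le o(1).$$
Multiply by $\mu\nu/\sqrt{1-x}$. By (5.3) and the identities $k\mu\theta_k=1-\theta_k$ for $k\ge1$ and $a\mu\theta_0=\theta_0-1$, the result is
$$\sum_Sq_S(1-\theta_{|S|})\le\sum_S|1-\theta_{|S|}|\sqrt{q_S}\,d_S+o(1).$$
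The Cauchy–Schwarz inequality and (5.4) prove (5.8).

Let $\Omega$ be the set of unit tensors in $\mathcal C$. For $\mathcal Y\in\Omega$ with $\langle\mathcal G,\mathcal Y\rangle\ge0$, apply (5.8) to $\langle\mathcal G,\mathcal Y\rangle\mathcal Y$. Since $\|\mathcal G\|_F^2=1+o(1)$, this gives $\langle\mathcal G,\mathcal Y\rangle^2\le\delta_N(x)+o(1)$.

Outside the event of Lemma 5.3, the supremum over $\Omega$ is at most $\|\mathcal G\|_F$, which contributes $o(1)$ to the expectation. Therefore
$$w(\Omega)\le n^{N/2}\big(\sqrt{\delta_N(x)}+o(1)\big),$$
and Lemma 5.1 proves (i).

*Proof of (ii).* Fix projectors $P_i$ of rank $r$, and put
$$T(\mathcal Y)=\sum_S|S|\,\|\mathcal Y_S\|_F^2=\sum_i\|P_i^\perp\mathcal Y_{\langle i\rangle}\|_F^2 .$$
For $0<a'<a$, a termwise comparison gives $\psi_{a'}(\mu)\ge(a'/a)\,\psi_a(\mu a'/a)$. So we can fix $0<a'<a''<a$ such that
$$\psi_{a'}(\mu)>\delta\qquad\text{for all }0\le\mu<1/a'.\tag{5.9}$$

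**Step 1: Find a null tensor with a large core.** We show that, with probability tending to one, some $\mathcal Y\in\operatorname{Null}(\mathscr A)$ satisfies
$$T(\mathcal Y)<a''\|\mathcal Y_\emptyset\|_F^2.\tag{5.10}$$
Let $H$ be the symmetric operator with quadratic form $T(\mathcal Y)-a'\|\mathcal Y_\emptyset\|_F^2$. Its limiting spectral distribution has mass $\pi_0$ at $-a'$ and mass $\pi_k$ at each $k\ge1$. Let $A=n^{-N/2}\mathscr A$.

Suppose that no null tensor satisfies (5.10). Using $\|\mathcal Y\|_F^2\le\|\mathcal Y_\emptyset\|_F^2+T(\mathcal Y)$, we get
$$\langle\mathcal Y,H\mathcal Y\rangle\ge2\epsilon\|\mathcal Y\|_F^2\ \text{ on }\operatorname{Null}(\mathscr A),\qquad 2\epsilon=\frac{a''-a'}{1+a''}.$$
By Lemma 5.1 applied to the transpose, with probability tending to one $A^TA\succeq cI$ on $\operatorname{Null}(\mathscr A)^\perp$, where $c=(1-\sqrt\delta)^2/2$. Put $\kappa=\max\{a',N\}$. For $\mathcal Y$ in the null space and $\mathcal Z$ orthogonal to it,
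$$\langle\mathcal Y+\mathcal Z,H(\mathcal Y+\mathcal Z)\rangle\ge\epsilon\|\mathcal Y\|_F^2-(\kappa^2/\epsilon+\kappa)\|\mathcal Z\|_F^2.$$
Hence $H+tA^TA\succeq\epsilon I$ for the constant $t=(\kappa^2/\epsilon+\kappa+\epsilon)/c$.

If the probability of our supposition does not tend to zero, the measure $\varrho$ of Lemma 5.2 is therefore supported in $[\epsilon,\infty)$. Then $m$ and $u$ extend continuously to $(-\infty,0]$ and are positive there. In the equation
$$m(z)=\frac{\pi_0}{u(z)-a'}+\sum_{k\ge1}\frac{\pi_k}{u(z)+k},$$
the left side stays bounded as $z$ approaches this half-line. So $u$ never equals $a'$ on it. Since $u(z)\to\infty$ as $z\to-\infty$, we have $u(0)>a'$. For $\mu=1/u(0)$ it follows that
$$\psi_{a'}(\mu)=u(0)m(0)=\frac{\delta tm(0)}{1+tm(0)}<\delta,$$
contradicting (5.9).

**Step 2: Rotate the core.** Let $O$ be an independent Haar orthogonal map of the range of $\bigotimes_iP_i$, extended by the identity on its complement. The map $\mathscr A\circ O^{-1}$ has the same law as $\mathscr A$.

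Condition on $\mathscr A$, and take $\mathcal Y$ as in (5.10) with $\|\mathcal Y_\emptyset\|_F=1$. Then $\mathcal Y'=O\mathcal Y$ lies in the null space of $\mathscr A\circ O^{-1}$, and $\mathcal Y'_\emptyset$ has the law of $\mathcal G_\emptyset/\|\mathcal G_\emptyset\|_F$. By Lemma 5.3, with probability tending to one,
$$f(\mathcal Y'_\emptyset)=\sqrt n\big(N\sqrt x+o(1)\big).$$
On the other hand,
$$\sum_i\|P_i^\perp\mathcal Y'_{\langle i\rangle}\|_*\le\sqrt{N(n-r)T(\mathcal Y)}\le\sqrt n\big(N\sqrt{xa''/a}+o(1)\big).$$
Since $a''<a$, inequality (3.1) fails. □

Thus for Gaussian maps the doubling in Theorem 3.2 is unnecessary: the core null space property of order $r$ has the same threshold as $r$-exactness. For $N=3$, formula (5.1) gives the following rounded values.

| $x=r/n$ | $0.1$ | $0.25$ | $0.5$ | $\ge\varphi$ |
|---|---|---|---|---|
| $\delta_3(x)$ | $0.135$ | $0.441$ | $0.924$ | $1$ |

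We can now answer the question of the introduction.

**Theorem 5.5.** *For third-order tensors,*
$$\lim_{n\to\infty}\frac{r_3(n)}n=\frac{\sqrt5-1}2 .$$
*For every $N\ge4$, with $\rho_N$ defined by (5.2),*
$$\rho_N\le\liminf_{n\to\infty}\frac{r_N(n)}n\le\limsup_{n\to\infty}\frac{r_N(n)}n\le\rho_{2N-1}.$$

*Proof.* For $0<x<\rho_N$, choose $\delta\in(\delta_N(x),1)$. For large $n$, Theorem 5.4(i) provides an $\lfloor xn\rfloor$-exact map with $\lfloor\delta n^N\rfloor<n^N$ measurements. The upper bounds are Theorems 4.3 and 4.1. □

**Remark.** The limit $\varphi$ comes from the relaxation, and not from problem (LTR). For $N=3$, the set $\Sigma_r-\Sigma_r$ is a semialgebraic cone of dimension at most $2r^3+6nr$. At $r\approx\varphi n$, fewer than $0.48n^3$ generic measurements therefore determine every $r$-n-rank tensor when $n$ is large.

## 6 Relationship with the NSP and s-n-Goodness

For matrices, exactness, the null space property and goodness coincide. For tensors, Theorem 5.5 separates exactness from the other two. The core null space property shows how much of (NSP) remains necessary.

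**Theorem 6.1.** *If $\mathscr A$ is $r$-exact, then (NSP) holds at every order $k$ with $1\le k\le r^2/(4N^3n)$.*

*Proof.* Let $\mathcal Y$ be a nonzero null tensor. Exactness implies $\mathcal Y\notin\Sigma_r$, so $\sigma:=\max_i\sigma_{r+1}(\mathcal Y_{\langle i\rangle})>0$. Let $P_i$ project onto the first $r$ left singular vectors of $\mathcal Y_{\langle i\rangle}$. Then
$$\|\mathcal Y-\mathcal Y_\emptyset\|_F^2\le\sum_i\|P_i^\perp\mathcal Y_{\langle i\rangle}\|_F^2\le Nn\sigma^2.$$
Since $\|\cdot\|_k\le\sqrt k\,\|\cdot\|_F$, it follows that
$$f(\mathcal Y_\emptyset)\ge\sum_i\|\mathcal Y_{\langle i\rangle}\|_k-\sqrt{kN^3n}\,\sigma.$$
We also have
$$\sum_i\|P_i^\perp\mathcal Y_{\langle i\rangle}\|_*\le\sum_i\big(\|\mathcal Y_{\langle i\rangle}\|_*-\|\mathcal Y_{\langle i\rangle}\|_k\big)-(r-k)\sigma.$$
By (3.1), the sum in (NSP) at order $k$ is at least $(r-k-\sqrt{kN^3n})\sigma\ge(r/2-k)\sigma>0$. □

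The next example shows that the order $r^2/n$ is sharp up to a constant for $N=3$, and that s-n-goodness can fail altogether.

**Example 6.2.** Let $N=3$, $p=n-1$, $1\le k\le p$ and $\alpha\ge0$. Let $\mathcal Z$ have entry $1$ at $(l,s,s')$ when $l\le k$, $s,s'\le p$ and $s'\equiv s+l\pmod p$, and zeros elsewhere. Let the null space of $\mathscr A$ be spanned by
$$\mathcal Y=\mathcal Z+\alpha\,e_n\otimes e_n\otimes e_n.$$
Besides $\alpha$, the first unfolding of $\mathcal Y$ has $k$ singular values equal to $\sqrt p$. Each of the other two has, besides $\alpha$, $p$ singular values equal to $\sqrt k$.

Take $\mathcal W\in\Sigma_r$ with a frame. By Lemma 2.2(i), modes 2 and 3 each contribute at least $(p-2r)\sqrt k-\alpha$ to (2.1). The matrix $(\mathcal Z_\emptyset)_{\langle1\rangle}$ has rank at most $k$ and Frobenius norm at most $\|P_2\mathcal Z_{\langle2\rangle}\|_F\le\sqrt{rk}$. By (2.2), mode 1 contributes at least $-\alpha-k\sqrt r$. The same bounds hold for $-\mathcal Y$, so $\mathscr A$ is $r$-exact whenever
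$$2(p-2r)\sqrt k-k\sqrt r-3\alpha>0.\tag{6.1}$$

First take $k=1$ and $\alpha=0$. Then $\mathscr A$ is $r$-exact for $4r+\sqrt r<2p$, that is, up to nearly $n/2$. But $\mathcal Y_{\langle1\rangle}$ has rank one, so $\mathscr A$ is not even 1-n-good.

Next let $r\le p/9$, $k=\lfloor36r^2/p\rfloor+1$ and $3\alpha=2p\sqrt k-k\sqrt p$. Condition (6.1) becomes $\sqrt k(\sqrt p-\sqrt r)>4r$, which holds. The sum in (NSP) at order $k+1$ is at most
$$-(k\sqrt p+\alpha)+2(p\sqrt k-\alpha)=0.$$
So $\mathscr A$ is $r$-exact, yet it violates (NSP) at order $\lfloor36r^2/p\rfloor+2$.

## 7 Conclusions

The half-rank barrier of matrix recovery does not apply to the equivalence between problems (LTR) and (LTP). The core null space property describes this equivalence within a factor of two in the rank, and has the same Gaussian threshold (5.1). For third-order tensors, the largest rank ratio compatible with incomplete measurements is $(\sqrt5-1)/2$.

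For $N\ge4$, we have shown that $\rho_N$ is the limiting ratio at which Gaussian maps can save a fixed fraction of the measurements. We have not shown that designed maps cannot exceed it. For $N=4$, the remaining interval runs from about $0.654$ to $0.725$.
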